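# Poisson matrix denoising when a root of the rate matrix is low-rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of an $n\times n$ matrix of Poisson rates whose row and column sums are at most $s$. For matrices of rank $r$, McRae and Davenport showed that the minimax squared Frobenius error is essentially $rs$. We ask whether this rate survives when the rank constraint is placed on the entrywise *square root*, the scale on which Poisson noise has nearly constant variance. The number of parameters is unchanged, and the Cramér–Rao bound is at most $2rs$. Nevertheless, we prove that the minimax error is $s\min\{n,\,r^{3/2},\,r\sqrt s\}$, up to logarithmic factors. The lower bound hides a high-dimensional signal in the correlation between the left and right factors of many weak components. We also treat $\gamma$-th roots. At large intensities, the exponent of $r$ is exactly $(\gamma+1)/2$ for every even $\gamma$, and it jumps from $3/2$ to $2$ immediately above $\gamma=2$.

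## 1 Introduction

### 1.1 Low-rank models and link functions

In this paper, we observe independent counts $X_{ij}\sim\operatorname{Poisson}(M_{ij})$ and estimate the $n\times n$ matrix $M$ in Frobenius norm. If all row and column sums of $M$ are at most $s$, the raw counts have risk $\sum_{i,j}M_{ij}\le ns$.

McRae and Davenport [1] proved that when $M$ has rank $r$, simple spectral estimators reduce the squared error to order $rs$, apart from an additive term involving logarithms and the largest entry. They also proved that $rs$ is optimal. Their bound needs neither incoherence nor a lower bound on the rates.

Their paper ends by noting a mismatch. The Bhattacharyya distance between Poisson laws is a squared Euclidean distance between the *square roots* of the rates, and taking square roots destroys low rank. They leave open which structure suits this geometry. The obvious candidate is to assume that $\sqrt M$ itself has low rank, which corresponds to the variance-stabilizing link [2]. Low-rank models are also used with the logarithmic link [3] and with links between the identity and the logarithm [4]. We investigate how far the guarantee of [1] extends in this direction.

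Write $M^{\circ\alpha}$ for an entrywise power. For $\gamma\ge1$, let

$$
S_\gamma=\Big\{M\in[0,\infty)^{n\times n}:\ \operatorname{rank}(M^{\circ1/\gamma})\le r,\ \ \max_i\sum_jM_{ij}\le s,\ \ \max_j\sum_iM_{ij}\le s\Big\},
$$

$$
\mathcal R_\gamma=\inf_{\widehat M}\sup_{M\in S_\gamma}\mathbf E\|\widehat M-M\|_F^2 .
$$

Define $\mathcal R_{\log}$ in the same way, using positive matrices with $\operatorname{rank}[\log M_{ij}]\le r$.

Throughout, $1\le r\le n$, $s\ge1$, and $L=\log(3ns)$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The constants $c,C$ and those implicit in $\lesssim$ depend at most on $\gamma$.

### 1.2 Summary of main results for the square root

If $\sqrt M$ has rank $r$, then $M$ has rank at most $r(r+1)/2$. The arguments of [1] therefore place $\mathcal R_2$ roughly between $rs$ and $r^2s$. Neither end is correct. Theorems 1 and 2 show that, for all $n$, $r$, and $s$,

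$$
s\min\Big\{n,\ r^{3/2},\ \frac{r\sqrt s}{\log 2r}\Big\}\ \lesssim\ \mathcal R_2\ \lesssim\ s\min\big\{n,\ L^3r^{3/2},\ L^2r\sqrt s\big\}. \tag{1}
$$

In particular, if $s\ge r\log^2(2r)$ and $n\le r^{3/2}$, no estimator improves on the worst-case risk of the raw counts by more than a constant factor. At $n=r^{3/2}$, this happens although there are of order $\sqrt r$ observations per parameter.

The exponent has the following explanation. Place $r$ bright $k\times k$ blocks on the diagonal of a dim background, so that $n=rk$. On the square-root scale, every entry has the same noise level. We can thus add $r$ random rank-one components, with singular values a small multiple of $\sqrt n$, that cannot be recovered.

Now correlate the left and right factors of every component through one common block-diagonal sign pattern. Off the blocks, the components partly cancel. On the blocks, they add up to a copy of the pattern with squared norm of order $r^2$. When $k=\sqrt r$, this moves each of the $rk^2$ bright entries by a constant fraction of a standard deviation. Each of these entries has variance about $s/k$, for a total error of $r^{3/2}s$. With the identity link, the dim background would have less noise and would expose the components.

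### 1.3 Summary of main results for other links

For large $n$ and $s$, Theorems 1 and 3 give $r^{\alpha_-}s\lesssim\mathcal R_\gamma\lesssim L^3r^{\alpha_+}s$ with the following exponents.

| Root | Lower exponent $\alpha_-$ | Upper exponent $\alpha_+$ |
|---|---|---|
| $\gamma=1$ (the model of [1]) | $1$ | $1$ |
| $1<\gamma<2$ | $\max\{1,\ 5/2-2/\gamma\}$ | $2-1/\gamma$ |
| $\gamma=2$ | $3/2$ | $3/2$ |
| $2<\gamma<4$ | $\max\{2,\ (\gamma+1)/2\}$ | $\gamma/2+2/\gamma$ |
| $\gamma=4,6,8,\dots$ | $(\gamma+1)/2$ | $(\gamma+1)/2$ |

Thus the rate $rs$ fails by a power of $r$ for every $\gamma>4/3$. Both exponents tend to $2$ as $\gamma\downarrow2$, so there is a jump at the square root.

For every root, the risk still depends at most logarithmically on $n$. For the logarithm even this is lost: $\mathcal R_{\log}\asymp ns$ as soon as $r\ge3$.

### 1.4 Implications for degrees-of-freedom heuristics

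The rate (1) cannot be found by linearizing the model. Suppose that $M\in S_2$ is positive and that $A=\sqrt M$ has rank exactly $r$. Let $\mathcal T$ be the tangent space to the rank-$r$ matrices at $A$. Let $\ell_i$ and $\ell'_j$ be the diagonal entries of the projections onto the column and row spaces of $A$.

The Fisher information for $A$ is four times the identity on $\mathcal T$, and $dM_{ij}=2A_{ij}\,dA_{ij}$. The Cramér–Rao bound for $M$ is therefore

$$
\sum_{i,j}M_{ij}\|\mathcal P_{\mathcal T}(e_ie_j^T)\|_F^2\le\sum_{i,j}M_{ij}(\ell_i+\ell_j')\le2rs .
$$

So the minimax risk can exceed the *largest* Cramér–Rao bound in the class by a factor of order $\sqrt r$.

The mismatch noted in [1] is also one-sided. A standard entropy argument, included in Section 2, gives $\|\sqrt{\widehat M}-\sqrt M\|_F^2\lesssim rnL$ with high probability for every $\gamma$. Low rank of $M$ thus gives the parametric rate in both metrics, up to logarithms. Low rank of $\sqrt M$ does not.

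Our lower bounds apply equally to matrix completion, since hiding entries cannot reduce the risk. The estimator in our upper bound uses exhaustive search, and we make no claim of computational efficiency.

### 1.5 Comparison to prior work

The closest work is [1], from which we take the row and column constraints and the use of block-diagonal hard instances. Other minimax bounds for Poisson matrices appear in [5], [6], and low-rank count matrices are studied in $\ell_1$ loss in [7], [8]. These papers put the structure on the rates themselves.

Matrix completion with a link function is analyzed in [9] for exponential families with bounded natural parameters, and in [10] for an unknown Lipschitz link. Those results use uniform bounds on the entries rather than row and column sums. We know of no earlier determination of the minimax rate on $S_\gamma$ for any $\gamma>1$, and no earlier lower bound on these classes that is superlinear in $r$.

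Several ingredients are borrowed. Correlating two individually undetectable perturbations is the idea behind the semiparametric lower bounds of Robins et al. [11]. There the correlation shifts a scalar functional, whereas here it encodes about $r^2$ bits. We control it by the conditional second moment method, used for spiked matrices in [12] and for correlated spikes in [13]. We need a version that allows polynomially growing rank and a nonlinear Poisson channel.

The upper bound combines likelihood tests in the manner of Le Cam and Birgé [14], Lewis's change of density [15], and the operator–nuclear norm duality used in [1].

### 1.6 Paper outline

Section 2 states and proves the upper bound for all roots. Section 3 proves the lower bounds, first for the square root and then for other links, and records where the bounds agree. Section 4 lists what remains open.

## 2 Upper bounds

The goal of this section is the following theorem.

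**Theorem 1.** *Let $\gamma\ge1$, $q=\lceil\gamma/2\rceil$, and*

$$
\alpha_+(\gamma)=\frac{q^2}{\gamma}+\Big(1+\max\Big\{1,\frac\gamma2\Big\}\Big)\Big(1-\frac q\gamma\Big).
$$

*Then $\mathcal R_\gamma\lesssim L^3r^{\alpha_+(\gamma)}s$. Moreover, $\mathcal R_2\lesssim L^2rs^{3/2}$.*

We first define the estimator. Set

$$
\delta=\gamma/q\in[1,2],\qquad R=r^q,\qquad w=r^{\max\{1,\gamma/2\}} .
$$

For $M\in S_\gamma$, let $B=M^{\circ1/\delta}$. This is the $q$-th entrywise power of a matrix of rank at most $r$, so $\operatorname{rank}B\le R$.

Let $\Lambda$ be the set of numbers $\lambda=2^{-j}s$, $j\ge1$, that are at least $1/(2n)$. It has at most $2L$ elements. For $\lambda\in\Lambda$, let $y_\lambda=(\lambda R/(rw))^{1/\delta}$. Since $R\le rw$, we have $y_\lambda\le\lambda^{1/\delta}$.

For sets $I,J$ of rows and columns, let $P_M^{IJ}(X)$ be the likelihood of the counts in $I\times J$, and let

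$$
h_{IJ}^2(M,M')=\sum_{(i,j)\in I\times J}\Big(\sqrt{M_{ij}}-\sqrt{M'_{ij}}\Big)^2 .
$$

Fix a large constant $C_1$. Call $M\in S_\gamma$ *compatible* with $X$ if it has positive likelihood and passes two tests:

- **(T1)** For all $I,J$ and all $M'\in S_\gamma$,
$$\log\frac{P^{IJ}_{M'}(X)}{P^{IJ}_M(X)}\le C_1rL(|I|+|J|)-\tfrac12h_{IJ}^2(M,M').$$
- **(T2)** For all $x\in\{y_\lambda/2:\lambda\in\Lambda\}$ and all $D$ with $\|D\|_*\le n^2s$,
$$\big\langle X-M,\ (B+D)\vee x-B\vee x\big\rangle\le C_1L\sqrt s\,(\|D\|_*+1).$$

Here $\vee$ is the entrywise maximum. Let $\widehat M$ be any compatible matrix, or zero if there is none. The analysis has a deterministic part and a probabilistic part.

**Lemma 1.** *If $M$ and $M'$ are both compatible with $X$, then $\|M-M'\|_F^2\lesssim L^3r^{\alpha_+(\gamma)}s$. If $\gamma=2$, then also $\|M-M'\|_F^2\lesssim L^2rs^{3/2}$.*

**Lemma 2.** *If $C_1$ is large enough, the true matrix is compatible with probability at least $1-(ns)^{-2}$.*

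The loss never exceeds $n^2s^2$, so these two lemmas prove Theorem 1. For Lemma 1, we need to know that large entries occupy few rows and columns.

**Lemma 3.** *Every $M\in S_\gamma$ satisfies $\sum_j\max_iM_{ij}\le ws$, and likewise with rows and columns exchanged.*

*Proof.* Let $d\le r$ be the dimension of the row space of $M^{\circ1/\gamma}$. By Lewis's theorem [15], there are $a_1,\dots,a_n\in\mathbf R^d$ such that this space is $\{(\langle a_j,z\rangle)_j:z\in\mathbf R^d\}$ and

$$
\sum_{j:\,a_j\ne0}|a_j|^{\gamma-2}a_ja_j^T=I_d .
$$

Taking traces gives $\sum_j|a_j|^\gamma=d$.

Let $x_j=\langle a_j,z\rangle$ with $|z|=1$. Then $|x_j|\le|a_j|$ and $\sum_j|a_j|^{\gamma-2}x_j^2=1$. For $\gamma\le2$, these imply $\|x\|_\gamma^\gamma\ge1$. For $\gamma>2$, Hölder's inequality gives $\|x\|_\gamma^\gamma\ge d^{1-\gamma/2}$. By homogeneity, every $x$ in the row space satisfies

$$
|x_j|^\gamma\le d^{\max\{0,\gamma/2-1\}}|a_j|^\gamma\|x\|_\gamma^\gamma .
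$$

Apply this to the rows of $M^{\circ1/\gamma}$, which have $\|x\|_\gamma^\gamma\le s$, and sum over $j$. ∎

*Proof of Lemma 1.* Write $\overline M=M\vee M'$, $\overline B=B\vee B'$, and $\Delta=B'-B$. Since $1\le\delta\le2$, the following hold entrywise:

$$
\overline B^{\,\delta-1}|\Delta|\le|M'-M|\le2\overline B^{\,\delta-1}|\Delta|,\qquad \Delta^2\le4\overline B^{\,2-\delta}\big(\sqrt{M'}-\sqrt M\big)^2. \tag{2}
$$

Fix $\lambda\in\Lambda$ and write $y=y_\lambda$. Let $I$ and $J$ be the rows and columns in which $\overline M$ has an entry larger than $\lambda$. By Lemma 3, $|I|,|J|\le2ws/\lambda$. Let $D$ equal $\Delta$ on $I\times J$ and zero elsewhere, and put $F=\|D\|_F$. Then $\|D\|_*\le\sqrt{2R}\,F$ and $\|D\|_*\le n^2s$.

Add (T1) for $(M,M')$ to (T1) for $(M',M)$. The likelihood ratios cancel, leaving

$$
h_{IJ}^2(M,M')\lesssim Lrws/\lambda=LRs\,y^{-\delta}. \tag{3}
$$

Next, let $T$ equal $B'\vee\frac y2-B\vee\frac y2$ on $I\times J$ and zero elsewhere. Adding (T2) for $(M,D)$ to (T2) for $(M',-D)$ gives

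$$
\langle M'-M,T\rangle\lesssim L\sqrt{Rs}\,(F+1).
$$

Every term of this inner product is nonnegative. At entries of $I\times J$ where $\overline B\ge y$, we have $|T|\ge|\Delta|/2$. By (2),

$$
E:=\sum_{(i,j)\in I\times J:\ \overline B_{ij}\ge y}\overline B_{ij}^{\,\delta-1}\Delta_{ij}^2\ \lesssim\ L\sqrt{Rs}\,(F+1). \tag{4}
$$

Let $G=L\sqrt{Rs}\,y^{1-\delta}$. Since $y^{\delta-1}\le s^{1-1/\delta}\le\sqrt s$, we have $G\ge1$. Split $F^2$ according to whether $\overline B<y$ or $\overline B\ge y$. By (2), (3), and (4),

$$
F^2\le4y^{2-\delta}h_{IJ}^2(M,M')+y^{1-\delta}E\lesssim G^2+G(F+1).
$$

Hence $F+1\lesssim G$, and so $E\lesssim L^2Rs\,y^{1-\delta}$.

All entries with $\overline M>\lambda$ appear in the sum (4), because $y\le\lambda^{1/\delta}$. Therefore

$$
\sum_{\lambda<\overline M_{ij}\le2\lambda}(M'_{ij}-M_{ij})^2\lesssim\lambda^{1-1/\delta}E\lesssim L^2Rs\Big(\frac{rw}R\Big)^{1-1/\delta}=L^2r^{\alpha_+(\gamma)}s. \tag{5}
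$$

When $\gamma=2$, we also have $F^2\le\sum_{I\times J}(M_{ij}+M'_{ij})\le4rs^2/\lambda$. Inserting this into (4) bounds the left side of (5) by $CLrs^{3/2}$.

Finally, sum over $\lambda\in\Lambda$. The entries not yet counted have $\overline M\le1/n$, and they contribute at most $1$. ∎

*Proof of Lemma 2.* We begin with (T1). Fix nonempty $I,J$ and let $\nu=|I|+|J|$. For $M'\in S_\gamma$, the restriction of $M'^{\circ1/\gamma}$ to $I\times J$ has rank at most $r$ and norm at most $ns$. Its SVD writes it as a product of two factors with $r\nu$ entries in total, each bounded by $\sqrt{ns}$.

Divide this parameter cube into cells of side $(3ns)^{-C}$. There are at most $e^{C'Lr\nu}$ cells. For $C$ large, each entry of $M'$ varies by at most $n^{-2}$ within a cell. Let $M^+$ be the entrywise supremum of the restrictions $M'$ represented in a given cell. For all these $M'$,

$$
P^{IJ}_{M'}\le e\,P^{IJ}_{M^+},\qquad h_{IJ}^2(M,M^+)\ge\tfrac12h_{IJ}^2(M,M')-1 .
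$$

The Hellinger affinity of the Poisson laws with means $M$ and $M^+$ on $I\times J$ is $\exp(-\frac12h^2_{IJ}(M,M^+))$. Apply Markov's inequality to the square root of their likelihood ratio. With probability at least $1-e^{-t}$,

$$
\log\big(P^{IJ}_{M^+}(X)/P^{IJ}_M(X)\big)\le2t-h_{IJ}^2(M,M^+).
$$

Take $t$ to be a large multiple of $Lr\nu$. A union bound over the cells, over the at most $(2n)^\nu$ pairs $(I,J)$, and over $\nu$ shows that (T1) fails with probability at most $\frac12(ns)^{-2}$.

For (T2), we use the tail bound

$$
\mathbf P(\|X-M\|>z)\le2n\exp\Big(-\frac{z^2}{2s+2z/3}\Big). \tag{6}
$$

This is the matrix Bernstein inequality [16, Theorem 6.1.1], applied to binomial approximations of the counts, followed by a passage to the limit.

Fix $x$ and $t\ge1$. The maps $\phi_{ij}(z)=(B_{ij}+z)\vee x-B_{ij}\vee x$ are $1$-Lipschitz and vanish at zero. Let

$$
W_t=\sup_{\|D\|_*\le t}\Big|\sum_{i,j}(X_{ij}-M_{ij})\phi_{ij}(D_{ij})\Big| .
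$$

By Jensen's inequality, replacing $X-M$ with $X-X'$, where $X'$ is an independent copy, can only increase the moments of $W_t$. Condition on the magnitudes of the entries of $X-X'$. The contraction principle [17, Theorem 4.12] then removes the maps $\phi_{ij}$ at the cost of a factor $2$ in every $L^d$ norm, $d\ge1$. By norm duality,

$$
(\mathbf EW_t^d)^{1/d}\le4t\,(\mathbf E\|X-M\|^d)^{1/d}.
$$

Take $d$ to be a large multiple of $L$. By (6), the right side is at most $CtL\sqrt s$. Markov's inequality gives $W_t\le eCtL\sqrt s$ except with probability $e^{-d}$. A union bound over the $O(L)$ values of $x$ and the dyadic $t\in[1,2n^2s]$ shows that (T2) fails with probability at most $\frac12(ns)^{-2}$. ∎

## 3 Minimax lower bounds

We will use one elementary bound several times. The Poisson laws with means $s/2-\sqrt s/4$ and $s/2$ have Kullback–Leibler divergence at most $1/8$. Choosing between these means independently on $d$ diagonal entries, with zeros elsewhere, gives Bayes risk at least $cds$. In particular,

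$$
\mathcal R_\gamma\gtrsim rs\quad\text{for all }\gamma\ge1. \tag{7}
$$

### 3.1 First lower bound: the square root

All constants in this subsection are universal.

**Theorem 2.** *For all $1\le r\le n$ and $s\ge1$,*

$$
\mathcal R_2\gtrsim s\min\Big\{n,\ r^{3/2},\ \frac{r\sqrt s}{\log2r}\Big\}.
$$

We first construct a random low-rank perturbation. Let $K,k,\rho$ be positive integers with $\rho\le N:=Kk$. Divide $\{1,\dots,N\}$ into $K$ groups of size $k$, and let $H$ be the set of the $Nk$ pairs $(i,j)$ lying in a common group.

Choose $C_0\ge2$ so that, for every $k$, at least half of all $k\times k$ sign matrices have norm at most $C_0\sqrt k$. When $k\le4$, all of them do. Let $\Theta$ be the set of $N\times N$ matrices $\theta$ with entries $\pm1$ on $H$, zeros elsewhere, and $\|\theta\|\le C_0\sqrt k$. Then

$$
\operatorname{card}(\Theta)\ge2^{24Nk/25}. \tag{8}
$$

Given $\theta\in\Theta$, draw $\rho$ independent centered Gaussian vectors in $\mathbf R^{2N}$ with covariance

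$$
\begin{pmatrix}I&\theta/(C_0\sqrt k)\\ \theta^T/(C_0\sqrt k)&I\end{pmatrix}.
$$

The signs of their first $N$ coordinates form the columns of $U\in\{\pm1\}^{N\times\rho}$. The signs of their last $N$ coordinates form the columns of $V$. Denote the rows by $u_i$ and $v_j$, and set

$$
Z=UV^T/\sqrt\rho .
$$

Each of $U$ and $V$, taken alone, consists of independent uniform signs. The rows of $(U,V)$ belonging to different groups are independent. For $(i,j)\in H$, the formula for the correlation of Gaussian signs gives

$$
\mathbf EZ_{ij}=\mu\theta_{ij},\qquad\operatorname{var}(Z_{ij})\le1,\qquad \frac{2}{\pi C_0}\sqrt{\frac\rho k}\ \le\ \mu:=\frac{2\sqrt\rho}\pi\arcsin\frac1{C_0\sqrt k}\ \le\ \sqrt{\frac\rho k}. \tag{9}
$$

Let $V^{(2)}$ be the $N\times\rho^2$ matrix whose $j$-th row lists the entries of $v_jv_j^T-I$. Call $V$, or a submatrix formed from some of its rows, *regular* if

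$$
\|V\|^2\le CN\qquad\text{and}\qquad\|V^{(2)}\|^2\le C(N+\rho^2\log2N).
$$

Let $\mathcal G$ be the event that $U$ and $V$ are regular and that $|Z_{ij}|\le C\sqrt{\log2N}$ for all $(i,j)\notin H$.

For $C$ large, $\mathbf P(\mathcal G)\ge1/2$ for every $\theta$. Indeed, the bound on $\|V\|$ is the standard one for sign matrices, and the bound on $Z_{ij}$ follows from Hoeffding's inequality. The bound on $V^{(2)}$ follows from the matrix Chernoff inequality [16, Theorem 5.1.1], since its rows are independent, have squared length at most $\rho^2$, and have second moment matrix of norm at most $2$.

The next lemma limits the information carried by the entries outside $H$.

**Lemma 4.** *There is $c_0\in(0,1)$ with the following property. Let $g(z)=z+\eta(z^2-1)$ and $0<t\le c_0\rho/N$. Assume either that $\eta=0$, or that*

$$
0<\eta\le1/\log2N,\qquad N\le\rho^2,\qquad t\le c_0/\sqrt\rho .
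$$

*Then, for two independent copies of the construction with the same $\theta$,*

$$
\mathbf E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\exp\Big(t\sum_{(i,j)\notin H}g(Z_{ij})g(Z'_{ij})\Big)\Big]\le\exp(Ct^2N^2).
$$

*Proof.* We use the exponential moment form of the Hanson–Wright inequality [18], combined with Cauchy–Schwarz. If $u$ is a vector of independent signs and $Q$ is symmetric with $\|Q\|\le c$, then

$$
\mathbf E\exp\big(\langle x,u\rangle+u^TQu\big)\le\exp\big(|x|^2+\operatorname{tr}Q+C\|Q\|_F^2\big). \tag{10}
$$

Fix the second copy in $\mathcal G'$. Let $I$ be a uniformly random union of groups and $J$ its complement. The sum over the complement of $H$ is four times the average, over $I$, of the sum over $I\times J$. By Jensen's inequality, it suffices to bound, for each fixed $I$,

$$
\mathbf E\Big[\mathbf 1_{\{V_J\text{ regular}\}}\exp\Big(4t\sum_{I\times J}W_{ij}\,g(Z_{ij})\Big)\Big],\qquad W=\big(g(Z'_{ij})\big)_{I\times J}. \tag{11}
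$$

The submatrices $U_I$ and $V_J$ are independent, so the correlation between the factors has disappeared.

We record three bounds on $W$:

$$
\eta\max_{i,j}|W_{ij}|\le C,\qquad\|W\|_F^2\le CN^2,\qquad t\|W\|\le Cc_0\sqrt\rho. \tag{12}
$$

The first two hold because $|W_{ij}|\le C(|Z'_{ij}|+1)$ and $\|Z'\|_F^2\le\|U'\|_F^2\|V'\|^2/\rho\le CN^2$. For the third, note that the matrix with entries $Z_{ij}'^2-1$ equals $U'^{(2)}(V'^{(2)})^T/\rho$. Hence $\|W\|\le CN/\sqrt\rho+C\eta\rho\log2N$, and the assumptions on $t$ and $\eta$ give the claim.

The exponent in (11) is $\sum_{i\in I}(\langle x_i,u_i\rangle+u_i^TQ_iu_i)$, where

$$
x_i=\frac{4t}{\sqrt\rho}\sum_{j\in J}W_{ij}v_j,\qquad Q_i=\frac{4t\eta}\rho\sum_{j\in J}W_{ij}(v_jv_j^T-I_\rho).
$$

Each $Q_i$ has zero trace. When $V_J$ is regular, (12) gives

$$
\|Q_i\|\le\frac{Ct}\rho\big(\|V_J\|^2+N\big)\le Cc_0,\qquad\sum_i\|Q_i\|_F^2\le\frac{16t^2\eta^2}{\rho^2}\|W\|_F^2\|V_J^{(2)}\|^2\le Ct^2N^2 .
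$$

For $c_0$ small, we may apply (10) to each row $u_i$. This bounds (11) by

$$
e^{Ct^2N^2}\ \mathbf E\exp\big(16t^2\|WV_J\|_F^2/\rho\big).
$$

Now apply (10) to each of the $\rho$ independent columns of $V_J$, with $Q=16t^2W^TW/\rho$. By (12), $\|Q\|\le Cc_0^2$, and $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q$. The last expectation is therefore at most $\exp(C\rho\operatorname{tr}Q)\le\exp(C't^2N^2)$. ∎

We turn this into a risk bound, stated generally enough to cover the other roots as well.

**Lemma 5.** *There is $c_1>0$ with the following property. Let $g$ and $t$ satisfy the assumptions of Lemma 4. Let $\lambda>0$ and $0<\epsilon\le c_1$, and assume*

$$
k\le c_1\rho,\qquad t^2N\le c_1k .
$$

*Suppose that, on $\mathcal G$, a nonnegative matrix $M=M(Z)$ satisfies the following.*

1. *On $H$, $M_{ij}=f(Z_{ij})$, where $f(0)=\lambda$ and $\tau/2\le f'\le2\tau$ on $[-\sqrt\rho,\sqrt\rho]$, with $\tau=\epsilon\sqrt{\lambda k/\rho}$.*
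2. *Off $H$, there are fixed numbers $m_{ij}>0$ and $e_{ij}\ge1$ such that*
$$\Big|\sqrt{e_{ij}/m_{ij}}\,(M_{ij}-m_{ij})-\sqrt t\,g(Z_{ij})\Big|\le\sqrt t\,N^{-3}.$$

*Then every estimator has risk at least $c\,\epsilon^2\lambda Nk$ at one of these matrices.*

*Proof.* Draw $\theta$ uniformly from $\Theta$, and then draw $(U,V)$ conditioned on $\mathcal G$. The conditioning at most doubles the expectation of a nonnegative variable.

We may assume that the counts off $H$ have means $e_{ij}M_{ij}$, since thinning recovers the original experiment. Write $\mathcal I$ for mutual information. Given $Z$, the counts $X_H$ are independent of $(\theta,X_{H^c})$, so

$$
\mathcal I(\theta;X)\le\mathcal I(Z;X_H)+\mathcal I(\theta;X_{H^c}).
$$

The divergence of $\operatorname{Poisson}(a)$ from $\operatorname{Poisson}(\lambda)$ is at most $(a-\lambda)^2/\lambda$. By (9),

$$
\mathcal I(Z;X_H)\le\frac{4\tau^2}\lambda\sum_H\mathbf E[Z_{ij}^2\mid\mathcal G]\le\frac{8\epsilon^2k}\rho(\mu^2+1)Nk\le16\epsilon^2Nk .
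$$

For the second term, let $P_\theta$ be the law of $X_{H^c}$ given $\theta$, and let $P_0$ be the product Poisson law with means $e_{ij}m_{ij}$. A direct computation with Poisson probabilities gives

$$
\sum_x\frac{P_\theta(x)^2}{P_0(x)}=\mathbf E\Big[\exp\sum_{(i,j)\notin H}\frac{e_{ij}(M_{ij}-m_{ij})(M'_{ij}-m_{ij})}{m_{ij}}\ \Big|\ \mathcal G\cap\mathcal G'\Big].
$$

We have $t\le1$, and $|g(Z_{ij})|\le C\sqrt{\log2N}$ off $H$. By the second hypothesis, the exponent is within a constant of the one in Lemma 4. The Kullback–Leibler divergence of $P_\theta$ from $P_0$ is at most the logarithm of this sum. Hence $\mathcal I(\theta;X_{H^c})\le C+Ct^2N^2$. Since $Nk\ge\rho\ge1/c_1$, we obtain

$$
\mathcal I(\theta;X)+\log2\le Cc_1Nk. \tag{13}
$$

Now take any estimator $\widehat M$. On $H$, project its entries onto $f([-\sqrt\rho,\sqrt\rho])$, which cannot increase the error. Set $\widehat Z_{ij}=f^{-1}(\widehat M_{ij})$ and $\widehat\theta_{ij}=\operatorname{sign}\widehat Z_{ij}$.

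By Hoeffding's inequality, a Hamming ball of radius $Nk/8$ contains at most $2^{Nk}e^{-9Nk/32}$ sign patterns. By (8), this is at most a fraction $e^{-Nk/4}$ of $\Theta$. For $c_1$ small, Fano's inequality and (13) give

$$
\mathbf P\big(\widehat\theta\text{ has at most }Nk/8\text{ errors}\big)\le\frac{\mathcal I(\theta;X)+\log2}{Nk/4}\le\frac12 .
$$

Each wrong sign forces $|\widehat Z_{ij}-\mu\theta_{ij}|\ge\mu$, so $\mathbf E\sum_H(\widehat Z_{ij}-\mu\theta_{ij})^2\ge\mu^2Nk/16$. On the other hand, (9) gives $\mathbf E\sum_H(Z_{ij}-\mu\theta_{ij})^2\le2Nk$. For $c_1$ small we have $\mu^2\ge128$, and therefore

$$
\mathbf E\|\widehat M-M\|_F^2\ge\frac{\tau^2}4\,\mathbf E\sum_H(\widehat Z_{ij}-Z_{ij})^2\ge\frac{\tau^2}4\Big(\frac{\mu^2}{32}-2\Big)Nk\ge c\,\epsilon^2\lambda Nk .\qquad∎
$$

*Proof of Theorem 2.* Let $k_0=\min\{n/r,\sqrt r,\sqrt s/\log2r\}$. We must show that $\mathcal R_2\gtrsim rk_0s$. By (7), we may assume that $k_0$, and hence $r$, exceeds a large constant. For a small constant $\epsilon$, take

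$$
K=\rho=\lfloor r/2\rfloor,\quad k=\lfloor k_0/2\rfloor,\quad\lambda=\frac s{8k},\quad a=\sqrt\lambda,\quad b=\frac a{\sqrt\rho},\quad\xi=\frac\epsilon2\sqrt{\frac k\rho}.
$$

Then $N\le n$, $k\le\sqrt\rho\le c_1\rho$, and $N\le\rho^2$. Define $M=A^{\circ2}$, where

$$
A_{ij}=\begin{cases}a+\xi Z_{ij},&(i,j)\in H,\\ b+\xi Z_{ij},&(i,j)\notin H,\end{cases}
$$

and pad with zeros to size $n\times n$. The deterministic part of $A$ is constant on blocks, so $\operatorname{rank}A\le K+\rho\le r$. Moreover,

$$
\frac{\xi\sqrt\rho}a=\frac\xi b=\frac{\sqrt2\,\epsilon k}{\sqrt s}\le\frac\epsilon{\log2r}. \tag{14}
$$

On $\mathcal G$, the perturbation therefore has magnitude at most $a/2$ on $H$ and at most $b/2$ off $H$. Thus $A\ge0$, and the row and column sums of $M$ are at most $\frac94(ka^2+Nb^2)=\frac92k\lambda\le s$. Hence $M\in S_2$.

The first hypothesis of Lemma 5 holds with $f(z)=(a+\xi z)^2$, because $\tau=2a\xi$. Off $H$, we have exactly

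$$
M_{ij}=b^2+\xi^2+2b\xi\,g(Z_{ij}),\qquad\eta=\frac\xi{2b}.
$$

By (14), $\eta\le1/\log2N$. The second hypothesis holds with $e_{ij}=1$, $m_{ij}=b^2+\xi^2$, and

$$
t=\frac{4b^2\xi^2}{b^2+\xi^2}\le\frac{\epsilon^2k}\rho .
$$

Since $k^2\le\rho$, each of $tN/\rho$, $t\sqrt\rho$, and $t^2N/k$ is at most $\epsilon^2$. All the assumptions of Lemma 5 are met, and $\mathcal R_2\gtrsim\lambda Nk\gtrsim rk_0s$. ∎

### 3.2 Second lower bound: other links

When $\gamma>2$, a dim entry carries less information about $M^{\circ1/\gamma}$ than a bright one. This lets us use either larger blocks or more of them.

**Theorem 3.** *Let*

$$
\alpha_-(\gamma)=\begin{cases}\max\{1,\ 5/2-2/\gamma\},&1\le\gamma\le2,\\ \max\{2,\ (\gamma+1)/2\},&\gamma>2.\end{cases}
$$

*There is $C_\gamma$ such that $\mathcal R_\gamma\gtrsim s\min\{n,r^{\alpha_-(\gamma)}\}$ whenever $s\ge(2r)^{C_\gamma}$. Moreover, $\mathcal R_{\log}\gtrsim ns$ whenever $r\ge3$ and $s\ge1$.*

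*Proof.* The risk is nondecreasing in $r$, so after decreasing $r$ we may assume that $r^{\alpha_-(\gamma)}\le n$. By (7), we may also assume that $\gamma>4/3$ and that $r$ is large. Put $\rho=\lfloor r/2\rfloor$.

We will choose $k$, $\beta\le1$, and a $K\times K$ matrix $\Gamma$ of rank at most $\rho$, with unit diagonal and off-diagonal entries in $[\beta,\lceil\gamma\rceil\beta]$. With $N=Kk$, they will satisfy

$$
\rho\le N\le n,\qquad k\le c_1\rho,\qquad K\beta^\gamma\le1,\qquad Kk^2\max\{\beta^{\gamma-2},\beta^{2\gamma-4}\}\le\rho^2. \tag{15}
$$

There are three choices, and (15) follows in each by substitution.

- **For $4/3<\gamma\le2$.** Take $K=\rho$, all off-diagonal entries equal to $\beta=\rho^{-1/\gamma}$, and $k=\lfloor\rho^{3/2-2/\gamma}\rfloor$. Then $N\asymp r^{5/2-2/\gamma}$.
- **For $2<\gamma\le3$.** Take $K=\rho$, all off-diagonal entries equal to $\beta=\rho^{-1/(\gamma-2)}$, and $k=\lfloor c_1\rho\rfloor$. Then $N\asymp r^2$.
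- **For $\gamma>3$.** We use a standard polynomial design (see, e.g., [19]). Choose a prime $p\in[\sqrt\rho/4,\sqrt\rho/2]$ and $K=\lfloor p^\gamma\rfloor$ distinct polynomials over $\mathbf F_p$ of degree less than $\lceil\gamma\rceil$. For two of them, set
$$\Gamma_{\phi\psi}=\frac{1+\operatorname{card}\{x:\phi(x)=\psi(x)\}}{p+1}.$$
This matrix has rank at most $p^2+1\le\rho$. Take $\beta=1/(p+1)$ and $k=p$. Then $N\asymp r^{(\gamma+1)/2}$.

It remains to show that (15) implies $\mathcal R_\gamma\gtrsim Ns$. Write $\Gamma_{ij}$ for the entry of $\Gamma$ indexed by the groups of $i$ and $j$. For small constants $c$ and $\epsilon$, set $\lambda=cs/k$, $\tau=\epsilon\sqrt{\lambda k/\rho}$, and

$$
M_{ij}=\lambda\Big(\Gamma_{ij}+\frac\tau{\gamma\lambda}Z_{ij}\Big)^\gamma .
$$

Since $|Z_{ij}|\le\sqrt\rho$, the second term in parentheses is at most $\zeta=\beta^{-1}\sqrt{k/\lambda}$ times the first in magnitude. The numbers $k$, $N$, and $1/\beta$ are bounded by powers of $r$. For $C_\gamma$ large, $\zeta$ is therefore an arbitrarily small multiple of $N^{-4}$.

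In particular, the expression in parentheses is positive, and $\operatorname{rank}M^{\circ1/\gamma}\le2\rho\le r$. The row and column sums are at most $C\lambda k(1+K\beta^\gamma)\le s$, so $M\in S_\gamma$ after padding. The first hypothesis of Lemma 5 holds with $f(z)=\lambda(1+\tau z/(\gamma\lambda))^\gamma$.

Off $H$, put $m_{ij}=\lambda\Gamma_{ij}^\gamma$. A Taylor expansion gives

$$
\frac{M_{ij}-m_{ij}}{\sqrt{m_{ij}}}=\epsilon\sqrt{\frac k\rho}\ \Gamma_{ij}^{\gamma/2-1}Z_{ij}\,\big(1+O(\zeta)\big).
$$

Let $\omega=\max_{(i,j)\notin H}\Gamma_{ij}^{\gamma-2}\lesssim\beta^{\gamma-2}$. The second hypothesis of Lemma 5 then holds with

$$
\eta=0,\qquad e_{ij}=\omega/\Gamma_{ij}^{\gamma-2},\qquad t=\epsilon^2\omega k/\rho .
$$

By (15), $tN/\rho\lesssim\epsilon^2$ and $t^2N/k\lesssim\epsilon^4$. Lemma 5 applies for small $\epsilon$ and gives $\mathcal R_\gamma\gtrsim\lambda Nk\gtrsim Ns$.

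For the logarithm, we use the familiar fact that a low-rank matrix can produce a diagonal pattern through a saturating link (see, e.g., [20]). Let

$$
M_{ij}=\lambda_ie^{-T(i-j)^2},\qquad\lambda_i\in\{s/2-\sqrt s/4,\ s/2\}.
$$

Then $\log M_{ij}=(\log\lambda_i-Ti^2)+2Tij-Tj^2$ has rank at most $3$. For large $T$, the row and column sums are at most $s$. As $T\to\infty$, the laws converge in total variation to those of the diagonal model with $n$ unknown entries. We may restrict to estimators with entries in $[0,s]$, so the Bayes risk converges as well. Its limit is at least $cns$. ∎

### 3.3 Where do the upper and lower bounds agree?

For the square root, the two sides of (1) differ by at most $CL^4$ for all parameter values. They agree within a universal constant when $n\le\min\{r^{3/2},r\sqrt s/\log2r\}$.

For every even $\gamma$, Theorems 1 and 3, together with the raw-count bound $ns$, give the rate $s\min\{n,r^{(\gamma+1)/2}\}$ up to $CL^3$ once $s\ge(2r)^{C_\gamma}$. The hard instances need only $n$ and $s$ polynomial in $r$, so the logarithms do not affect the exponents.

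Finally, the additive term in [1, Theorem 1] cannot account for the gap. Take $s=r\log^2(2r)$ and $n=\lceil r^{3/2}\rceil$. The matrices in the proof of Theorem 2 then have largest entry $O(\sqrt s\log r)$. The full squared error bound of [1], evaluated with the rank of $\sqrt M$, would be $rs$ times a power of $\log r$. The minimax risk over these matrices is at least $c\,r^{3/2}s$.

## 4 Conclusion and future work

We have shown that the rate $rs$ of [1] depends on the scale on which the matrix has low rank, and not only on the number of parameters. Moving the assumption to the square root costs a factor $\sqrt{\min\{r,s\}}$ in large dimensions, up to logarithms. At large intensities, any higher root costs at least a factor $r$.

We have not determined the exponent when $\gamma$ is neither $1$ nor an even integer. In particular, we do not know whether the rate $rs$ holds for any $\gamma\in(1,4/3]$. The sharp dependence on the sampling probability in the completion problem also remains open, as does the existence of a polynomial-time estimator that attains (1) at all intensities.
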